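\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Er}{\mathrm{Er}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\normp}{\lVert\Er\rVert_p}

\begin{document}
\title{The Least Error of an Inaccurate Adder\\ with Given Wiring, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adder that is pruned, or read early, computes each output bit from only part of its input. This paper determines how accurate such an adder can be. For uniformly distributed $n$-bit operands and any specification of the positions that each output may read, its own among them, an explicit formula gives the least $L_p$ error over all Boolean logic, for every $p\ge1$, to within an absolute constant factor. An adder meeting the bound is found in $O(n^2)$ arithmetic operations. As an application, if each output depends on at most $w$ input bits, where $4\le w\le n-3$, the least mean absolute error is $\Theta(2^{n-5w/6})$ and the least root-mean-square error is $\Theta(2^{n-11w/16})$. If in addition no output may depend on a more significant position, both become $\Theta(2^{n-w/2})$, the error of plain truncation.
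\end{abstract}

\section{Introduction}
\label{sec:intro}

Someone who lacks the time to add two long numbers will usually add their leading digits and ignore the rest. A hardware designer has many more options. An adder can be overclocked, its voltages can be lowered unevenly, or its carry logic can be replaced by a guess. These measures share one effect: some input bits no longer reach some output bits. We call a circuit for addition that may err a \emph{pseudo-adder}, and we call the record of which positions reach which outputs its \emph{wiring}. The question studied here is how much error a wiring forces, whatever logic is used.

Much is known about evaluating a given design. Kedem et al.~\cite{KMMP} treated ripple-carry adders with nonuniform voltages, and Wu et al.~\cite{Wu} obtained the error distribution of block-based adders. Our starting point is the work of Kedem and Muntimadugu~\cite{KM}, who express the error statistics of a broad class of pseudo-adders through their carry chains. Their class has two notable restrictions. It is \emph{conservative}, in that carries may be lost but are never invented, and it is \emph{one-way}, in that no output depends on a more significant position. A designer who searches such a class needs to know what is given up by staying inside it.

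Less is known about optimality. Bounding the time of addition by counting the inputs on which an output depends goes back to Winograd~\cite{Winograd}. Gemmell and Harchol~\cite{GH} gave tight bounds on the time needed to add correctly on most inputs, a criterion that disregards the size of an error. Miao et al.~\cite{Miao} proved that an aligned, fixed internal carry is optimal for a quadratic measure within their model of timing-starved adders, and Li and Zhou~\cite{LZ} gave conditions under which block-based adders minimize the mean error. Other designs let information flow toward \emph{less} significant positions, so that a wrong guess causes only a small error~\cite{Kim,HQ}. The closest to our construction is the carry cut-back adder of Camus et al.~\cite{Camus}, in which a group of high positions watches for a long carry chain and cuts it at a lower position. That mechanism is theirs. Our main contribution is a lower bound showing that, when the cuts and the watched positions are chosen properly, no other mechanism does better by more than a constant factor.

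We assume uniformly distributed $n$-bit operands and let every output read its own position. For every wiring and every $p\ge1$, Theorem~\ref{thm:main} gives the least $L_p$ error of \emph{all} pseudo-adders with that wiring, to within a factor of $512$. The factor does not depend on $n$, on $p$, or on the wiring, and we have not tried to optimize it. To our knowledge no such characterization for unrestricted logic was known.

The theorem settles the cost of the two restrictions above. Being conservative costs at most a constant factor. Being one-way can cost an exponential factor, because a one-way pseudo-adder never improves on truncation with the same wiring by more than a constant factor, while other pseudo-adders do. If each output may depend on any $w$ input bits, $4\le w\le n-3$, we show that the least $L_p$ error is
\begin{equation}
\label{eq:alpha}
\Theta\bigl(2^{\,n-\alpha_p w}\bigr),\qquad \alpha_p=\frac{p^2+3p+1}{2p(p+2)}.
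\end{equation}
Thus $\alpha_1=5/6$ and $\alpha_2=11/16$, against $1/2$ for truncation. All these results concern the flow of information. They do not determine the least number of gates or the least energy.

We begin with carry chains and the model. We then construct a pseudo-adder for each wiring and prove the matching lower bound. After treating the maximum error and the error rate, we apply the results to three families of circuits.

\section{Operands and carry chains}
\label{sec:chains}

The operands $a$ and $b$ are independent and uniform on $\{0,\dots,2^n-1\}$, except in Section~\ref{sec:other}. Their bits are $a_j$ and $b_j$, with position $0$ the least significant and $a_n=b_n=0$. All intervals are sets of integers. Position $j$ \emph{generates} if $a_j=b_j=1$, \emph{kills} if $a_j=b_j=0$, and \emph{propagates} otherwise. A set of positions propagates if all its members do. The bits of $s=a+b$ are
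\begin{equation}
\label{eq:sum}
s_k=a_k\oplus b_k\oplus c_k,\qquad 0\le k\le n,
\end{equation}
where $c_k$ is the carry into position $k$ and $c_0=0$. The carry $c_k$ depends only on positions below $k$, and $\Pr[c_k=1]=(1-2^{-k})/2$.

\begin{definition}
Let $g$ be a generating position, and let $t$ be the first position above $g$ that does not propagate. The interval $(g,t]$ is a \emph{carry chain}.
\end{definition}

As in~\cite{KM}, a chain consists of the positions that receive a carry. The chains of an input are disjoint, and $c_k=1$ exactly when $k$ lies in one of them.

\begin{lemma}
\label{lem:drop}
Let $r$ lie in the chain $(g,t]$. Replacing $c_k$ by $0$ in \eqref{eq:sum} for all $k\in[r,t]$ lowers the sum by exactly $2^r$.
\end{lemma}
\begin{proof}
Bit $t$ changes from $1$ to $0$, and the bits in $[r,t)$ change from $0$ to $1$. The loss is $2^t-\sum_{k=r}^{t-1}2^k=2^r$.
\end{proof}

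So when a carry has to be lost, it is best lost near the bottom of its chain, although this makes more output bits wrong.

\section{A model for wirings}
\label{sec:model}

A \emph{pseudo-adder} is any list of Boolean functions $s'_0,\dots,s'_n$ of the $2n$ input bits. Its result is $s'=\sum_k 2^ks'_k$, its error is $\Er=|s-s'|$, and its $L_p$ error is $\normp=(\Ex[\Er^p])^{1/p}$. It is \emph{conservative} if $s'_k=a_k\oplus b_k\oplus c'_k$ with $c'_k\le c_k$ for all $k$ and all inputs. Unlike~\cite{KM}, we allow $c'_k$ to depend on positions $k$ and above.

\begin{definition}
A \emph{wiring} is a list $V=(V_0,\dots,V_n)$ of subsets of $[0,n)$ with $k\in V_k$ for $k<n$. Output $k$ \emph{reads} position $j$ if $j\in V_k$. A pseudo-adder \emph{fits} $V$ if each $s'_k$ is a function of the bits in the positions of $V_k$. It \emph{weakly fits} $V$ if, whenever $j\notin V_k$, the function $s'_k$ depends on at most one of $a_j$ and $b_j$.
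\end{definition}

Our constructions will fit $V$, and our lower bounds will need only a weak fit. Every pseudo-adder weakly fits \emph{its own wiring}, in which $V_k$ consists of the positions on both of whose bits $s'_k$ depends, together with $k$ if $k<n$. A circuit with gate delays, started from a fixed state and read at time $T$, fits any wiring in which $V_k$ contains every position joined to output $k$ by a path of delay at most $T$.

Only two numbers per position will matter.

\begin{definition}
\label{def:monitor}
For $j<n$, let $[\ell(j),h(j))\subseteq[0,n]$ be the largest interval of outputs that contains $j$ and all of whose members read $j$. Position $i$ is \emph{exposed} if $h(i)\le n$, that is, if some higher output does not read it. Let $X$ be the set of exposed positions. For $i\in X$ and $i<r\le h(i)$, the \emph{monitor} is
\[
B(i,r)=\{\,j : i<j<h(i),\ \ell(j)\le r\,\}.
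\]
\end{definition}

Two properties follow directly from the definition:
\begin{gather}
(i,r)\subseteq B(i,r)\subseteq(i,h(i)),\label{eq:between}\\
j\in B(i,r)\text{ and }r\le k\le j\quad\Longrightarrow\quad j\in V_k.\label{eq:reads}
\end{gather}
The quantity that will measure the least error is
\begin{equation}
\label{eq:phi}
\Phi_p(V)=\sum_{i\in X}\ \min_{i<r\le h(i)}2^{\,pr-|B(i,r)|}.
\end{equation}

\section{Reducing from arbitrary logic to cuts in carry chains}
\label{sec:main}

\subsection{Cutting a carry chain}

We explain \eqref{eq:phi} on a small case before giving the construction.

\begin{example}
Suppose that $h(1)=7$, $\ell(2)=2$, and $\ell(3)=\dots=\ell(6)=3$. When positions $2,\dots,6$ propagate, which has probability $2^{-5}$, output $7$ needs the carry out of position $1$ and cannot obtain it. Dropping that carry at position $7$ loses $2^7$, for a mean loss of at most $4$. Outputs $3,\dots,6$ read enough of the higher positions to recognize the same event. They can therefore join in dropping the carry at position $3$, and the bound falls to $2^{3-5}=1/4$. Output $2$ cannot recognize the event. To take part it would have to drop the carry whenever position $2$ propagates, which gives the worse bound $2^{2-1}=2$. These three numbers are the values of $2^{r-|B(1,r)|}$ for $r=7,3,2$.
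\end{example}

\begin{definition}
Choose $r_i\in(i,h(i)]$ for each $i\in X$, and write $B_i=B(i,r_i)$. Cut $i$ \emph{fires} if $c_{i+1}=1$ and $B_i$ propagates. It then belongs to the chain containing $i+1$, and by \eqref{eq:between} that chain contains $r_i$. The \emph{cut adder} outputs $s'_k=a_k\oplus b_k\oplus c'_k$, with $c'_k$ defined as follows. In each chain $(g,t]$ that has a fired cut, let $r$ be the least $r_i$ among its fired cuts, and put $c'_k=0$ for $k\in[r,t]$. Everywhere else put $c'_k=c_k$.
\end{definition}

\begin{lemma}
\label{lem:cut}
The cut adder is conservative, satisfies $s'\le s$, and fits $V$. For $p\ge1$,
\[
\Ex[\Er^p]\le 2^{p-1}\sum_{i\in X}2^{\,pr_i-|B_i|}.
\]
\end{lemma}
\begin{proof}
The adder is conservative by construction. Fix $k$. We have $c'_k=1$ exactly when there is a $g<k$ such that
\begin{enumerate}
\item $g$ generates and $(g,k)$ propagates, and
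\item there is no exposed $i\in[g,k)$ for which $r_i\le k$ and $B_i$ propagates.
\end{enumerate}
Suppose that some $f\in[g,k)$ is not in $V_k$. Then $f$ is exposed, $r_f\le h(f)\le k$, and $B_f\subseteq(f,k)$, so the two conditions contradict each other. Hence only those $g$ with $[g,k)\subseteq V_k$ need be examined. For such $g$ the conditions involve the positions of $[g,k)$, and positions $j\ge k$ in monitors $B_i$ with $r_i\le k$. The latter are in $V_k$ by \eqref{eq:reads}. So the adder fits $V$.

By Lemma~\ref{lem:drop} and the disjointness of chains, $s-s'$ is a sum of distinct powers $2^{r_i}$ belonging to fired cuts. Such a sum is nonnegative and at most twice its largest term. Therefore
\[
\Er^p\le2^p\sum_{i\text{ fires}}2^{pr_i}.
\]
The carry $c_{i+1}$ is independent of the positions in $B_i$, so cut $i$ fires with probability at most $2^{-|B_i|-1}$. Taking expectations finishes the proof.
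\end{proof}

\subsection{Errors that no logic avoids}
\label{sec:lower}

Now let an arbitrary pseudo-adder weakly fit $V$. The idea of the lower bound is as follows. Output $h(i)$ does not respond to a certain change in position $i$. To keep the error small, the output below it must not respond either, nor the one below that. An output that does not read some position cannot tell whether that position propagates, so the set of inputs on which the outputs fail to respond grows as we descend. At some level the error has to be paid, on the set reached by then.

For each $i\in X$, choose one of $a_i,b_i$ on which $s'_{h(i)}$ does not depend, and call it the \emph{free bit} of $i$. For $i<r\le h(i)$, let $H(i,r)$ be the event described in Fig.~\ref{fig:H}.

\begin{figure}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Positions}&\textbf{Condition}\\
\midrule
$i-2$, if $i\ge2$ & propagates\\
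$i-1$, if $i\ge1$ & kills\\
$i$ & the bit that is not free equals $1$\\
each member of $B(i,r)$ & propagates\\
all others & none\\
\bottomrule
\end{tabular}
\caption{The conditions that define $H(i,r)$.}
\label{fig:H}
\end{figure}

\begin{lemma}
\label{lem:H}
We have $\Pr[H(i,r)]\ge2^{-|B(i,r)|-4}$. For fixed $r$, the events $H(i,r)$ with different $i$ are disjoint.
\end{lemma}
\begin{proof}
The first three rows of Fig.~\ref{fig:H} together have probability at least $1/16$, independently of the fourth. For disjointness we recover $i$ from $r$ and an input in $H(i,r)$. By \eqref{eq:between}, $(i,r)$ propagates. Consider the highest position below $r$ that does not propagate. If it generates, it is $i$. If it kills, it is $i-1$. If there is none, then $i=0$.
\end{proof}

Fix $i\in X$. Group the inputs into \emph{pairs} $(\omega^0,\omega^1)$ that differ only in the free bit of $i$, which is $0$ in $\omega^0$ and $1$ in $\omega^1$. Each $H(i,r)$ is a union of pairs. An output is \emph{stuck} on a pair if it has the same value on both members.

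Take a pair in $H(i,r)$. In $\omega^0$ we have $c_i=0$ and $[i,r)$ propagates, so bits $i,\dots,r-1$ of the true sum are all $1$. Consequently
\begin{equation}
\label{eq:M}
s(\omega^0)=M-2^i+\rho,\qquad s(\omega^1)=M+\rho,
\end{equation}
where $M$ is a positive multiple of $2^r$ and $0\le\rho<2^i$. If $i\le1$, then $\rho=0$. If $i\ge2$, then $\rho$ is $2^{i-2}$ plus two nonnegative integers smaller than $2^{i-2}$. In both cases
\begin{equation}
\label{eq:rho}
\rho+1\ge2^{i-2}\qquad\text{and}\qquad 2^i-\rho\ge2^{i-2}.
\end{equation}

\begin{lemma}
\label{lem:step}
Suppose that $\Er<2^{r-3}$ on both members of a pair in $H(i,r)$.
\begin{enumerate}
\item If $r\ge i+2$ and output $r$ is stuck on the pair, then so is output $r-1$.
\item If $r=i+1$, then output $r$ is not stuck on the pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\epsilon$ be bit $r$ of $M$. If $r\ge i+2$, then $2^i+2^{r-3}<2^{r-1}$, so by \eqref{eq:M} both computed sums lie in $[M-2^{r-1},M+2^{r-1})$. Bits $r$ and $r-1$ of an integer in this range are $(1-\epsilon,1)$ if it is below $M$, and $(\epsilon,0)$ otherwise. Thus bit $r$ determines bit $r-1$, which proves the first claim.

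If $r=i+1$, both errors are less than $2^{i-2}$. From \eqref{eq:M} and \eqref{eq:rho} we get $s'(\omega^0)<M$ and $s'(\omega^1)>M-1$. Both computed sums differ from $M$ by less than $2^r$. Their bits in position $r$ are therefore $1-\epsilon$ and $\epsilon$.
\end{proof}

Define
\[
q(i,r)=\Pr\bigl[\Er\ge2^{r-3}\bigm|H(i,r)\bigr].
\]
The next lemma is the core of the paper. It says that an arbitrary pseudo-adder pays, up to constants, for some mixture of the cuts available at $i$.

\begin{lemma}
\label{lem:key}
For every $i\in X$,
\[
\sum_{r=i+1}^{h(i)}q(i,r)\ge\frac12.
\]
\end{lemma}
\begin{proof}
Let $D_r$ be the event that output $r$ is stuck on the pair containing the input, and put $d_r=\Pr[D_r\mid H(i,r)]$. By the choice of the free bit, $d_{h(i)}=1$.

Given $H(i,r)$, the probability that some member of the pair has error at least $2^{r-3}$ is at most $2q(i,r)$. Lemma~\ref{lem:step} therefore gives
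\begin{align}
\Pr[D_{r-1}\mid H(i,r)]&\ge d_r-2q(i,r)\qquad(i+2\le r\le h(i)),\label{eq:down}\\
d_{i+1}&\le 2q(i,i+1).\label{eq:last}
\end{align}

We claim that the left side of \eqref{eq:down} equals $d_{r-1}$. The event $H(i,r)$ is obtained from $H(i,r-1)$ by requiring the set $J=B(i,r)\setminus B(i,r-1)$ to propagate. Every $j\in J$ has $\ell(j)=r$, and so $j\notin V_{r-1}$. Hence $s'_{r-1}$, and with it $D_{r-1}$, depends on at most one bit in each position of $J$. Under either conditioning the positions are independent, and the positions outside $J$ have the same distributions. A single bit of a position in $J$ is uniform whether or not that position is required to propagate. The bits that determine $D_{r-1}$ thus have the same joint distribution under the two conditionings, as claimed.

It follows that $d_r-d_{r-1}\le2q(i,r)$. Adding these inequalities to \eqref{eq:last} gives $1=d_{h(i)}\le2\sum_rq(i,r)$.
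\end{proof}

\subsection{The least error for a general wiring}

\begin{theorem}
\label{thm:main}
Let $V$ be a wiring, let $1\le p<\infty$, and let the operands be uniform. Every pseudo-adder that weakly fits $V$ satisfies
\[
\Ex[\Er^p]\ge2^{-3p-6}\,\Phi_p(V),
\]
and some cut adder that fits $V$ satisfies
\[
\Ex[\Er^p]\le2^{p-1}\,\Phi_p(V).
\]
In particular, the $L_p$ error of this cut adder is at most $512$ times the least possible.
\end{theorem}
\begin{proof}
For the upper bound, let each $r_i$ attain the minimum in \eqref{eq:phi}, and apply Lemma~\ref{lem:cut}.

For any $x\ge0$, the sum of $2^{p(r-3)}$ over the integers $r$ with $2^{r-3}\le x$ is at most $2x^p$. Using this fact, and then both parts of Lemma~\ref{lem:H}, we obtain
\begin{align*}
\Ex[\Er^p]&\ge2^{-3p-1}\sum_{r=1}^n2^{pr}\Pr[\Er\ge2^{r-3}]\\
&\ge2^{-3p-1}\sum_{i\in X}\sum_{r=i+1}^{h(i)}2^{pr}\Pr[H(i,r)]\,q(i,r)\\
&\ge2^{-3p-5}\sum_{i\in X}\sum_{r=i+1}^{h(i)}2^{\,pr-|B(i,r)|}\,q(i,r).
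\end{align*}
By Lemma~\ref{lem:key}, each inner sum is at least half the corresponding minimum in \eqref{eq:phi}. This proves the lower bound. The $p$th root of the ratio of the two constants is $2^{4+5/p}\le512$.
\end{proof}

We will use the lower bound in the form
\begin{equation}
\label{eq:norm}
\normp\ge2^{-9}\,\Phi_p(V)^{1/p}.
\end{equation}
Applying the theorem to a pseudo-adder's own wiring shows that spurious carries are of little use.

\begin{corollary}
For uniform operands and each $p\ge1$, every pseudo-adder can be replaced by a conservative one that never overestimates the sum and whose $L_p$ error is at most $512$ times as large. The new output $k$ depends only on position $k$ and on input bits on which the old output $k$ depended.
\end{corollary}

\subsection{Finding the cuts fast}

The numbers $\ell(j)$ and $h(j)$ are found by scanning the incidence matrix of $V$. For a fixed $i\in X$, count the positions $j\in(i,h(i))$ having each value of $\ell(j)$. The running totals of these counts are the numbers $|B(i,r)|$. Hence $\Phi_p(V)$ and the best $r_i$ are computed in $O(n^2)$ arithmetic operations.

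The resulting logic is simple. The two conditions in the proof of Lemma~\ref{lem:cut} give, for each output, a formula of size polynomial in $|V_k|$ and depth logarithmic in $|V_k|$. We do not claim that this logic meets the particular gate delays from which $V$ may have been derived. Section~\ref{sec:array} treats a timed model in which the bound is attained.

\subsection{Noise and other input distributions}
\label{sec:other}

Suppose that the outputs also depend on a random variable independent of $(a,b)$, such as gate noise or the state left by an independent earlier addition. If the pseudo-adder weakly fits $V$ for each value of that variable, the lower bound of Theorem~\ref{thm:main} still holds, by averaging.

Uniformity can be relaxed as well. Let the positions be independent, let each of the four values of $(a_j,b_j)$ have probability at least $\eta>0$, and let $\pi_j$ be the probability that $j$ propagates. Replace $2^{-|B(i,r)|}$ in \eqref{eq:phi} by $\prod_{j\in B(i,r)}\pi_j$. For pseudo-adders that \emph{fit} $V$, the two bounds of Theorem~\ref{thm:main} then hold with the constants $\eta^42^{-3p-2}$ and $2^p$. Indeed, a cut fires with probability at most this product, and $H(i,r)$ has probability at least $\eta^3$ times it. The probabilities of the two members of a pair differ by a factor of at most $1/\eta$, so $2q$ becomes $2q/\eta$ in \eqref{eq:down} and \eqref{eq:last}. Finally, $D_{r-1}$ now does not depend on the positions of $J$ at all, so Lemma~\ref{lem:key} holds with $\eta/2$ in place of $1/2$.

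\section{Extension to other statistical measures}
\label{sec:measures}

We return to uniform operands. If $X$ is empty, the exact adder fits $V$. Otherwise let $i^*=\max X$, and let the \emph{truncated adder} be the one that adds exactly after setting all input bits in $[0,i^*]$ to zero. No position above $i^*$ is exposed, so this adder fits $V$. Its error is always less than $2^{i^*+2}$.

\subsection{Maximum absolute error}

In the worst case, truncation is within a factor of $16$ of optimal for every wiring.

\begin{theorem}
If $X\ne\emptyset$, every pseudo-adder that weakly fits $V$ has error at least $2^{i^*-2}$ on some input.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:key}, $q(i^*,r)>0$ for some $r\ge i^*+1$.
\end{proof}

\subsection{Error rate}

At $p=0$ the minimum in \eqref{eq:phi} is attained at $r=h(i)$, so $\Phi_0(V)=\sum_{i\in X}2^{-(h(i)-i-1)}$. The corresponding cut adder lets each carry run as far as it can, as in speculative adders~\cite{Verma}.

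\begin{theorem}
For uniform operands, every pseudo-adder that weakly fits $V$ has $\Pr[\Er\ne0]\ge\min\{1,\Phi_0(V)\}/192$. The cut adder with $r_i=h(i)$ has $\Pr[\Er\ne0]\le\min\{1,\Phi_0(V)\}$.
\end{theorem}
\begin{proof}
The upper bound is a union bound over the cuts.

For the lower bound, put $H_i=H(i,h(i))$ and $S=\sum_{i\in X}\Pr[H_i]$. Then $S\ge\Phi_0(V)/16$, and we may assume $S>0$. On each pair in $H_i$, output $h(i)$ is stuck, while by \eqref{eq:M} the true bit in that position changes. So at least half the inputs in $H_i$ produce an error.

Let $i<j$ be exposed. If $j\le h(i)$, then $H_i$ and $H_j$ are disjoint, because position $j-1$ kills on $H_j$ and does not kill on $H_i$. If $j>h(i)$, the only position that both can restrict is $j-2$. Removing that restriction from $H_j$ doubles its probability and makes it independent of $H_i$. In both cases $\Pr[H_i\cap H_j]\le2\Pr[H_i]\Pr[H_j]$.

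Let $N$ be the number of events $H_i$ that occur if $\Er\ne0$, and let $N=0$ otherwise. Then $\Ex[N]\ge S/2$ and $\Ex[N^2]\le S+2S^2$. By the Cauchy--Schwarz inequality,
\[
\Pr[\Er\ne0]\ge\frac{\Ex[N]^2}{\Ex[N^2]}\ge\frac{S}{4+8S}\ge\frac{\min\{1,S\}}{12}.\qedhere
\]
\end{proof}

\section{Examples: Three families of pseudo-adders}
\label{sec:examples}

\subsection{One-way pseudo-adders}

Call a wiring \emph{one-way} if $V_k\subseteq[0,k]$ for all $k$. Ripple-carry and Kogge--Stone adders have such wirings, however they are pruned or overclocked and whatever voltages their gates receive. So do all the pseudo-adders in the model of~\cite{KM}.

\begin{theorem}
\label{thm:oneway}
Let $V$ be one-way with $X\ne\emptyset$. For uniform operands and $p\ge1$, every pseudo-adder that weakly fits $V$ has $\normp\ge2^{i^*-9}$. Hence the truncated adder is optimal for $V$ up to an absolute constant factor.
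\end{theorem}
\begin{proof}
Here $\ell(j)=j$ for all $j$, so $|B(i^*,r)|\le r-i^*$. Therefore
\[
pr-|B(i^*,r)|\ge pi^*+(p-1)(r-i^*)\ge pi^*,
\]
and \eqref{eq:norm} applies.
\end{proof}

If output $n$ depends on at most $w<2n$ input bits, then $i^*\ge n-\lfloor w/2\rfloor-1$ in the pseudo-adder's own wiring. So among one-way pseudo-adders with at most $w$ input bits per output, the least $L_p$ error is $\Theta(2^{n-w/2})$.

\subsection{A bounded number of inputs per output}

We now let the designer choose the wiring freely, subject only to a bound on the number of input bits per output.

\begin{example}
Let $n=30$, and allow each output $15$ positions. Two separate $15$-bit adders have mean error $16383.5$. Instead, suppress the carry into position $15$ when $[15,25)$ propagates, and the carry into position $10$ when $[10,15)$ propagates. Outputs $25,\dots,30$ then need only the positions $[15,30)$, outputs $15,\dots,24$ need only $[10,25)$, and outputs $0,\dots,14$ need only $[0,15)$. The mean error is less than $2^{15-11}+2^{10-6}=32$.
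\end{example}

It turns out that three overlapping blocks of this kind are always enough. Recall $\alpha_p$ from \eqref{eq:alpha}.

\begin{theorem}
\label{thm:local}
Let $p\ge1$ and $4\le w\le n-3$, and let the operands be uniform. Among the pseudo-adders in which each output depends on at most $w$ input bits,
\[
2^{\,n-\alpha_pw-11}\le\min\normp\le2^{\,n-\alpha_pw+3}.
\]
The upper bound is attained with $O(w)$ two-input gates.
\end{theorem}
\begin{proof}
Put $\gamma=2\alpha_p=1+\frac{p+1}{p(p+2)}$, so that $1<\gamma<2$.

\emph{Upper bound.} Let
\[
m=\Bigl\lfloor\frac w2\Bigr\rfloor,\quad
\lambda=\Bigl\lfloor\frac{(p+1)m}{p+2}\Bigr\rfloor,\quad
z=n-2m,\quad v=z+\lambda,\quad u=n-m.
\]
Then $1\le\lambda<m$ and $0\le z<v<u<u+\lambda<n$. Set the input bits below $z$ to zero and perform ripple-carry addition with two changes. Replace the carry into $v$ by $0$ if $[v,u)$ propagates, and replace the carry into $u$ by $0$ if $[u,u+\lambda)$ propagates.

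The carry out of each of these two intervals is now a function of that interval alone. It is $0$ if the interval propagates, and otherwise it is set by the highest position in the interval that does not propagate. Thus the outputs in $[u+\lambda,n]$ depend only on $[u,n)$, those in $[u,u+\lambda)$ only on $[v,u+\lambda)$, and those below $u$ only on $[z,u)$. Each of these three intervals has $m$ positions, and the circuit has $O(m)$ gates.

The discarded bits lose less than $2^{z+1}$. The first change loses $2^v$ with probability at most $2^{-(m-\lambda)}$. The second loses $2^u$ with probability at most $2^{-\lambda-1}$, since the carry out of $[v,u)$ is $1$ with probability less than $1/2$. By the triangle inequality,
\[
\normp\le2^{z+1}+2^{\,u-(m-\lambda)(p+1)/p}+2^{\,u-(\lambda+1)/p}.
\]
We have $z\le n-\gamma m$, $m-\lambda\ge m/(p+2)$, and $\lambda+1\ge(p+1)m/(p+2)$. The right side is therefore at most $4\cdot2^{n-\gamma m}\le2^{n-\alpha_pw+3}$.

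\emph{Lower bound.} Let $V$ be the pseudo-adder's own wiring, and this time put $m=\lfloor w/2\rfloor+1$. Then $|V_k|\le m$ for all $k$, and $n>2m$. Output $n$ fails to read some position $i\ge n-m-1$, and this position is exposed. Put $u=i+1\ge n-m$. Let $r\ge u$ attain the minimum for $i$ in \eqref{eq:phi}, and put $\beta=|B(i,r)|$ and $\Lambda=\log_2\Phi_p(V)$. Then
\begin{equation}
\label{eq:first}
\Lambda\ge pr-\beta\qquad\text{and}\qquad\Lambda\ge pu-\beta.
\end{equation}

A large monitor leaves output $r$ little room for lower positions. The set $B(i,r)$ consists of the $r-u$ positions of $[u,r)$ and of $\beta-(r-u)$ positions at or above $r$. By \eqref{eq:reads}, the latter are in $V_r$. Let $u'\in[0,r]$ be least with $[u',r)\subseteq V_r$. Counting the members of $V_r$ gives $(r-u')+\beta-(r-u)\le m$, and so
\[
u'\ge u+\beta-m>0.
\]
Output $r$ does not read position $u'-1$. That position is therefore exposed, with $h(u'-1)\le r$, and each of its monitors has at most $r-u'$ members. Its term in \eqref{eq:phi} shows that
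\begin{equation}
\label{eq:second}
\Lambda\ge pu'-(r-u')\ge(p+1)(u+\beta-m)-r.
\end{equation}

Add the two inequalities in \eqref{eq:first} and the inequality \eqref{eq:second} with the positive weights $1$, $p^2+p-1$, and $p$. Both $r$ and $\beta$ cancel, leaving
\[
p(p+2)\Lambda\ge p^2(p+2)u-p(p+1)m.
\]
Hence $\Lambda/p\ge n-\gamma m\ge n-\alpha_pw-2$, and \eqref{eq:norm} completes the proof.
\end{proof}

\subsection{A linear array with a deadline}
\label{sec:array}

Consider cells $0,\dots,n$ in a row. Cell $k$ starts with $(a_k,b_k)$ and must output $s'_k$ after $T$ steps. In one step, a cell computes a new state from its own state, the states of its neighbors, and a control signal that does not depend on the operands. In a \emph{one-way} array, as in a ripple-carry adder, a cell hears only its lower neighbor.

\begin{theorem}
Let $p\ge1$ and $1\le T<n$, and let the operands be uniform. The least $L_p$ error is $\Theta(2^{n-T})$ for one-way arrays and $\Theta(2^{n-(1+1/p)T})$ for general arrays, with absolute implied constants. The lower bounds allow cells of any size, and the upper bounds use cells of constant size.
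\end{theorem}
\begin{proof}
An array fits the wiring $V_k=[k-T,k+T]\cap[0,n)$. Position $n-T-1$ is exposed, and its monitors have at most $T$ members. So $\Phi_p(V)\ge2^{p(n-T)-T}$, and \eqref{eq:norm} gives the general lower bound. A one-way array fits $V_k=[k-T,k]\cap[0,n)$, and Theorem~\ref{thm:oneway} gives the lower bound $2^{n-T-10}$. Ripple-carry addition of the top $T$ positions matches it.

For the general upper bound, put $\tau=\lfloor T/2\rfloor$. Initially each generating cell holds an up-mark, and each cell that does not propagate holds a down-mark. For $\tau$ steps, up-marks spread upward and down-marks spread downward through propagating cells. A propagating cell that then holds both marks becomes active. Such a cell $k$ lies in a chain $(g,t]$ with $k-g\le\tau$ and $t-k\le\tau$, and a chain contains one exactly when $2\le t-g\le2\tau$. During the next $\tau$ steps, activity spreads through propagating cells and notifies all of $(g,t]$. A chain with $t=g+1$ is recognized by cell $t$ in the first step. The cells so informed use the carry $1$, and all other cells use the carry $0$.

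Thus every chain is either executed in full or dropped in full. A dropped chain $(g,t]$ loses $2^{g+1}$. It has $t-g>2\tau$, so $g+2\tau<n$ and $(g,g+2\tau]$ propagates. As in Lemma~\ref{lem:cut},
\[
\Ex[\Er^p]\le2^p\sum_{g<n-2\tau}2^{\,p(g+1)-2\tau}\le2^{p+1}\,2^{\,p(n-2\tau)-2\tau}.
\]
Since $2\tau\ge T-1$, this is the required bound.
\end{proof}

For the mean absolute error, then, wires running against the direction of the carry raise the number of accurate bits obtainable in time $T$ from $T+O(1)$ to $2T+O(1)$.

\section{Conclusions}

For uniform operands, the best $L_p$ accuracy that a wiring permits is given, up to a constant factor, by the single expression \eqref{eq:phi}, and it is reached by cutting carry chains. A search over all Boolean logic can therefore be replaced by a quadratic-time calculation. The conservative model of~\cite{KM} loses only a constant factor once its carries are allowed to depend on higher positions. Without that freedom, no choice of logic or delays improves on truncation with the same wiring by more than a constant number of bits. With it, the improvement can be a constant fraction of the accurate bits, and Theorem~\ref{thm:local} gives that fraction when the number of inputs per output is bounded. The corresponding question for a bound on the number of gates is left open.

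\end{document}
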